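# CAQE on True Formulas: Tight Bounds for Simulating its Core Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böhm and Beyersdorff modelled the core procedure of the QBF solver CAQE (no failed assumptions, no reuse of refinements) as a proof system. They showed that, under suitable restrictions, Q-resolution and QCDCL simulate its refutations. We ask what happens on *true* formulas. Both simulations fail, already with two quantifier blocks, and we determine by how much.

QCDCL can need exponential size on formulas of CAQE width 2. If there are $q$ universal blocks and every clause has at most $w$ literals in each of them, the worst-case QCDCL size is, up to a polynomial factor, the CAQE width to the power $\Theta(w^2q)$. From a tree-like verification of size $s$ of a formula with $k$ clauses, we obtain a Q-resolution refutation of the standard clausal negation of size $k^{\log s}$, up to a polynomial factor. This exponent is asymptotically optimal, even with an NP oracle. In contrast, long-distance Q-resolution on the negation p-simulates all verifications. Finally, on true formulas the NP oracle of the core proof system can be eliminated.

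## 1 Introduction

Clausal abstraction, implemented in CAQE [15], and quantified conflict-driven clause learning (QCDCL) are two leading approaches to solving quantified Boolean formulas (QBF). Tentrup [16] related clausal abstraction to level-ordered Q-resolution. Recently, Böhm and Beyersdorff [7] introduced a proof system $\mathsf{CAQE}^{\rm Core}$ for the basic algorithm, together with a measure, *CAQE width*, that governs its proof size. With propositional reasoning discounted, they showed that this system is strictly weaker than Q-resolution on bounded alternation, and strictly weaker than QCDCL on $\Sigma_3^b$ formulas after preprocessing.

These comparisons concern false formulas. The system $\mathsf{CAQE}^{\rm Core}$ also verifies true formulas, and the width bounds of [7] for the two cases are almost symmetric. This suggests a question: *does the simulation order survive on true formulas, and if not, what does it cost to simulate CAQE?*

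There are two established resolution-based ways to prove a QBF $\Phi$ true. One can derive the empty cube, as QCDCL does, or refute a clausal encoding $\neg\Phi$ of the negation [12]. We answer the question for both.

**Our results.** Let $\Phi$ be true, with $n$ variables, $k$ clauses, $q$ universal blocks and CAQE width $\mathrm{cw}^+(\Phi)$. Let $\kappa$ be a $\mathsf{CAQE}^{\rm Core}$ verification of $\Phi$.

(a) *The NP oracle is unnecessary.* We can transform $\kappa$ so that the resolution proofs for all its SAT calls have at most $3k^2|\kappa|$ steps in total (Theorem 5). No such bound holds for false formulas.

(b) *Long-distance Q-resolution on $\neg\Phi$ p-simulates $\mathsf{CAQE}^{\rm Core}$*, with no oracle and no bound on alternation (Theorem 8).

(c) *Q-resolution pays a quasi-polynomial price.* If $\kappa$ is tree-like, as runs of the basic algorithm are, then $\neg\Phi$ has a Q-resolution refutation of size $O(kn\cdot k^{\log|\kappa|})$ (Theorem 9). Size $k^{(1-o(1))\log|\kappa|}$ can be necessary on $\Pi_2^b$ formulas, even with an NP oracle. For dag-like $\kappa$ and unbounded alternation the gap is exponential (Corollary 11).

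(d) *QCDCL pays an exponent quadratic in the clause width.* In general, QCDCL and $\mathsf{CAQE}^{\rm Core}$ are incomparable on true $\Pi_2^b$ formulas (Proposition 13). If every clause has at most $w$ literals in each universal block, QCDCL has a verification of size at most $2n\cdot\mathrm{cw}^+(\Phi)^{4w^2q}$ (Theorem 15). This exponent is optimal up to a constant factor (Theorem 17).

The last lower bound uses the unambiguous DNFs developed for the Alon–Saks–Seymour problem [3, 14].

**Relation to earlier work.** Janota and Marques-Silva [12] proved lower bounds for cube proofs and separated them from Q-resolution on the negation. We use their covering argument. To our knowledge, neither system has been compared with CAQE verifications before.

Our starting point is that maximal falsifiable sets of clauses are the maximal independent sets of a graph. This fact is known [9, 4], and Chakraborty, Fried, Tabajara and Vardi [8] used it to bound the number of SAT calls in functional synthesis. Our contribution is the resulting simulations and the matching lower bounds.

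**Organisation.** Section 2 fixes notation. Section 3 gives a normal form for verifications and removes the oracle. Section 4 treats Q-resolution and Section 5 treats QCDCL. We conclude in Section 6.

## 2 Preliminaries

Throughout,
$$\Phi=\forall U_0\exists X_1\forall U_1\cdots\forall U_m\exists X_{m+1}\cdot C_1\wedge\dots\wedge C_k$$
is a QCNF with $n$ variables and $k\ge2$ non-tautological clauses. Only $U_0$ may be empty. We write $C|_V$ for the part of a clause $C$ over the variables $V$, and $\langle V\rangle$ for the set of assignments of $V$. We identify assignments with cubes. A cube *satisfies* a clause if they share a literal. Logarithms are binary.

**CAQE verifications.** We recall the definition from [7], written in terms of clause indices. For a block $V$ and $J\subseteq[k]$, let $\Phi[V,J]$ consist of the prefix from $V$ onwards and the clauses $C_r$, $r\in J$, cut down to these variables. A *verification slice* for $\Phi[V,J]$ has one of three forms.

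1. If $V=X_{m+1}$, it is a satisfying assignment and has size 1.
2. If $V=X_j$ with $j\le m$, it is a list of attempts $(\xi,J')$, where $J'\subseteq J$ and $\xi\in\langle X_j\rangle$ satisfies all $C_r$ with $r\in J\setminus J'$. The last attempt refers to a verification slice for $\Phi[U_j,J']$. Earlier attempts, if any, refer to refutation slices, and we will not need the conditions on them. The size is the number of attempts.
3. If $V=U_j$, it is a list $\alpha_1,\dots,\alpha_g\in\langle U_j\rangle$ and has size $g$. Let $M_h\subseteq J$ index the clauses not satisfied by $\alpha_h$. We require $M_h\not\subseteq M_a$ for $a<h$. The slice refers to verification slices for all $\Phi[X_{j+1},M_h]$ and contains a resolution refutation of
$$\bigwedge_{r\in J}\ \bigwedge_{\ell\in C_r|_{U_j}}(\bar b_r\vee\bar\ell)\ \wedge\ \bigwedge_{h=1}^g\ \bigvee_{r\in J\setminus M_h}b_r. \tag{1}$$

A *verification* $\kappa$ is a sequence of slices that ends with a verification slice for $\Phi$ and in which all references point backwards. Its size $|\kappa|$ is the sum of the sizes of its slices, so resolution refutations are not counted. It is *tree-like* if each slice is referred to by at most one other slice.

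A universal move is *optimal* if the set of clauses it leaves unsatisfied is inclusion-maximal. The *width* of a position in the evaluation game is the number of these maximal sets. For true $\Phi$, the *CAQE width* $\mathrm{cw}^+(\Phi)$ is the least $g$ such that some existential winning strategy, played against optimal moves, only meets universal positions of width at most $g$. Every verification satisfies $\mathrm{cw}^+(\Phi)\le|\kappa|$ [7].

**Refuting the negation.** The prefix of $\neg\Phi$ is obtained by flipping all quantifiers and appending $\exists B$, where $B=\{b_1,\dots,b_k\}$. Its clauses are
$$b_1\vee\dots\vee b_k\qquad\text{and}\qquad \bar b_r\vee\bar\ell\quad(r\in[k],\ \ell\in C_r).$$
We call the latter the *binary axioms*. In $\neg\Phi$ the $U_j$ are existential and the $X_j$ are universal.

Q-resolution (Q-Res) derives non-tautological clauses by resolution over existential variables and by *reduction*, which deletes universal literals that have no existential literal of the clause to their right. Long-distance Q-resolution (LD-Q-Res) [1] also lets the premises clash on universal variables right of the pivot. We write $\text{Q-Res}^{\rm NP}$ for Q-Res with an NP oracle [5]. About this system we only need that its lines are non-tautological clauses and that all steps except reductions are propositionally sound.

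**Cubes and QCDCL.** A *cube proof* starts from *initial cubes*, which are consistent cubes satisfying all clauses. It derives the empty cube by the duals of the LD-Q-Res rules: consensus over universal variables and existential reduction, written $\mathrm{red}$.

We use the QCDCL proof system as recalled in [7]. A proof is a sequence of trails, with restarts allowed, and its size is their total length.

- Constraints are restricted by the trail and then reduced. A unit clause $(\ell)$ propagates $\ell$, a unit cube $[\ell]$ propagates $\bar\ell$, and an empty constraint is a conflict that ends the trail.
- Decisions are made only when no constraint is unit or empty, and only in the leftmost block that is not fully assigned.
- After a conflict, one resolves the conflicting constraint with antecedents in reverse order, stops at any point, and learns the reduced result.
- From a total trail one may learn $\mathrm{red}(D)$ for a subcube $D$ that satisfies all clauses.

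The cubes learned in a QCDCL verification yield a cube proof.

## 3 Conflict graphs and elimination of the NP oracle

The *conflict graph* $G_j$ has vertex set $[k]$. Two indices are adjacent if their clauses contain complementary literals over $U_j$. We abbreviate "maximal independent set" to MIS.

**Lemma 1** ([9, 8, 4]). *The maximal sets of clauses from $J$ that an assignment of $U_j$ can leave unsatisfied are exactly the MISs of $G_j[J]$.*

*Proof.* Every assignment of $U_j$ satisfies at least one endpoint of each edge. Conversely, the $U_j$-literals in an independent set contain no complementary pair, so they can all be falsified. ∎

This allows us to strip a verification down to a combinatorial object.

**Definition 2** (skeletons). A *skeleton* for $\Phi$ is a rooted dag with levels $0,\dots,m+1$ in which each node $v$ carries a set $J_v\subseteq[k]$.

- The root is on level 0 and carries $[k]$. The *sinks*, on level $m+1$, carry $\emptyset$.
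- A node $v$ on level $j\le m$ has one outgoing edge for each MIS $M$ of $G_j[J_v]$. This edge has a label $(M,\xi)$ with $\xi\in\langle X_{j+1}\rangle$. It leads to a node $v'$ on level $j+1$ such that $J_{v'}\subseteq M$ and $\xi$ satisfies all $C_r$ with $r\in M\setminus J_{v'}$.

**Lemma 3.**
1. *A verification $\kappa$ efficiently yields a skeleton with at most $|\kappa|$ edges, which is a tree if $\kappa$ is tree-like.*
2. *Every true $\Phi$ has a skeleton of out-degree at most $\mathrm{cw}^+(\Phi)$.*
3. *A skeleton with $e$ edges yields a verification of size at most $2e$ without refutation slices, in which the sets $M_h$ of each universal slice are exactly the MISs.*

*Proof.* (1) Take as non-sink nodes the universal verification slices reached from the last slice of $\kappa$ by the edges we now define. Consider a slice for $\Phi[U_j,J]$ and an MIS $M$ of $G_j[J]$. Falsify the $U_j$-literals of the clauses in $M$, and set $b_r=1$ exactly for $r\in M$. This satisfies the binary clauses of (1). As (1) is unsatisfiable, $M\subseteq M_h$ for some $h$. Since $M_h$ is independent, $M=M_h$.

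The slice for $\Phi[X_{j+1},M]$ supplies $\xi$ and the next node through its last attempt. If $j=m$, it supplies a satisfying assignment, and we create a new sink. If $U_0=\emptyset$, we add a root with the single edge $M=[k]$, charged to the last slice of $\kappa$.

(2) Play a strategy attaining $\mathrm{cw}^+(\Phi)$ against one optimal move for each MIS. Let $J_v$ index the clauses not yet satisfied, and apply Lemma 1.

(3) Turn each non-sink node into a universal slice with one assignment per MIS, omitting the root if $U_0=\emptyset$. Distinct MISs are incomparable. Formula (1) is unsatisfiable because its binary clauses force $\{r:b_r=1\}$ to be independent. Turn each edge into an existential slice of size 1. ∎

The remaining SAT calls assert that a list of MISs is complete. Such assertions always have short resolution proofs. We obtain them by running the enumeration of Tsukiyama et al. [17] backwards.

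**Lemma 4.** *If $M_1,\dots,M_g$ are the MISs of $G_j[J]$, we can efficiently construct a resolution refutation of (1) with at most $3k^2g$ steps. Every step over a $B$-variable has a binary axiom as one premise.*

*Proof.* Assume $J=[t]$ and let $H_i=G_j[\{1,\dots,i\}]$. Each MIS of $H_i$ has the form $M_h\cap[i]$, so there are at most $g$ of them. Put $K_i(M)=\bigvee_{r\in[i]\setminus M}b_r$. For $i=t,\dots,0$ we derive a subclause of $K_i(M)$ for every MIS $M$ of $H_i$. For $i=t$ these clauses are given, and for $i=0$ we obtain the empty clause.

Let $M$ be an MIS of $H_{i-1}$, and let $N$ be the set of neighbours of $i$ in $M$. If $N=\emptyset$, then $M\cup\{i\}$ is an MIS of $H_i$ and $K_i(M\cup\{i\})=K_{i-1}(M)$.

Otherwise $M$ is an MIS of $H_i$, and $(M\setminus N)\cup\{i\}$ extends to another one. Hence we have already derived clauses
$$A\subseteq K_{i-1}(M)\vee b_i\qquad\text{and}\qquad A'\subseteq K_{i-1}(M)\vee\bigvee_{r\in N}b_r .$$
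If $b_i\notin A$, we take $A$. If $b_i\in A$, we remove the literals $b_r$, $r\in N$, from $A'$ one at a time. Choose $\ell\in C_r|_{U_j}$ with $\bar\ell\in C_i$. Resolve $A'$ with $\bar b_r\vee\bar\ell$, resolve $A$ with $\bar b_i\vee\ell$, and resolve the two results over $\ell$. This deletes $b_r$ and adds only literals of $K_{i-1}(M)$. Each pair $(i,M)$ therefore costs at most $3k$ steps. ∎

Lemmas 3 and 4 give our first result.

**Theorem 5.** *Every $\mathsf{CAQE}^{\rm Core}$ verification $\kappa$ can be efficiently transformed into one of size at most $2|\kappa|$ whose resolution refutations have at most $3k^2|\kappa|$ steps in total.*

For false formulas this fails, since every unsatisfiable CNF, however hard for resolution, has a $\mathsf{CAQE}^{\rm Core}$ refutation of size 1.

Our lower bounds for Q-Res and QCDCL all come from one construction.

**Definition 6** (gadgets). A *gadget* $\Gamma$ is a QCNF with prefix $\forall U\exists y$ and two non-empty classes of clauses. Clauses of the first class consist of $y$ and negative $U$-literals. Clauses of the second consist of $\bar y$ and positive $U$-literals. Any two clauses from different classes share a $U$-variable.

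The QCNF $\Gamma^{d,q}$ is the conjunction of $dq$ disjoint copies of $\Gamma$, arranged in $q$ groups of $d$. The variables of group $j$ form the blocks $U_{j-1}$ and $X_j$.

For example, the gadget $\mathtt{Line}_N$ has universal variables $u_{i,j}$ for $i,j\in[N]$ and the clauses
$$y\vee\bar u_{i,1}\vee\dots\vee\bar u_{i,N}\quad(i\in[N]),\qquad \bar y\vee u_{1,j}\vee\dots\vee u_{N,j}\quad(j\in[N]).$$
It says that no matrix has both a row of ones and a column of zeros. The same fact underlies the completion principle of [11].

**Lemma 7.** *For every gadget $\Gamma$, the formula $\Gamma^{d,q}$ is true and has CAQE width $2^d$. It has a verification of size $q2^{d+1}$, which is tree-like if $q=1$.*

*Proof.* Take one node on each level $j$, carrying the clauses of groups $j+1,\dots,q$. For $j<q$ their conflict graph consists of $d$ disjoint complete bipartite graphs and isolated vertices. It has $2^d$ MISs. Each selects one class in every copy of group $j+1$, and an assignment of $X_{j+1}$ satisfies these classes. This is a skeleton, so Lemma 3(3) applies.

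Every winning strategy has satisfied exactly the clauses of groups $1,\dots,j$ when $U_j$ is reached. Hence the CAQE width is $2^d$. ∎

## 4 CAQE vs Q-resolution: refuting the negation

The binary clauses in (1) are axioms of $\neg\Phi$. We can therefore try to chain the refutations from Lemma 4 together. The clauses being combined then carry different existential moves, but the form of these refutations ensures that every clash is a legal long-distance step.

**Theorem 8.** *From any $\mathsf{CAQE}^{\rm Core}$ verification $\kappa$ of $\Phi$ we can efficiently construct an LD-Q-Res refutation of $\neg\Phi$ with $O(k^2|\kappa|)$ steps.*

*Proof.* Take the skeleton from Lemma 3(1). For each node $v$ on level $j$ we derive a clause $E_v$ containing only literals $b_r$ with $r\notin J_v$ and literals over $X_{j+1},\dots,X_{m+1}$, the latter possibly in both polarities. For a sink we take $b_1\vee\dots\vee b_k$.

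Let $(M,\xi)$ label an edge from $v$ to $v'$. Remove each $b_r$ with $r\in M\setminus J_{v'}$ from $E_{v'}$ by resolving with $\bar b_r\vee\bar\ell$, where $\ell\in C_r\cap\xi$. No clash occurs, because $E_{v'}$ has no $X_{j+1}$-literals and $\xi$ falsifies all added literals. The result is a subclause of $\bigvee_{r\in J_v\setminus M}b_r$ together with side literals permitted in $E_v$.

Replay the refutation of Lemma 4 on these clauses. If a premise lacks the pivot, keep that premise. In a step over $B$, one premise is a binary axiom over $U_j\cup B$, which has no universal literal of $\neg\Phi$. In every other step the pivot lies in $U_j$, left of all universal literals present. The side literals over $B$ are positive and do not occur in the binary axioms used. Thus all steps are legal, and only side literals remain. This is $E_v$.

The clause of the root has only universal literals and reduces to the empty clause. Each edge accounts for at most $3k^2+k$ steps. ∎

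Without long-distance steps, each move must be reduced before it meets a different one. We achieve this with a weighted form of the halving algorithm from learning theory [13].

**Theorem 9.** *If $\Phi$ has a tree-like $\mathsf{CAQE}^{\rm Core}$ verification $\kappa$, then $\neg\Phi$ has a Q-Res refutation of size $O(kn\cdot k^{\log|\kappa|})$.*

*Proof.* Take a skeleton that is a tree with $L\le|\kappa|$ sinks. For a node $v$ on level $j\le m$ and $I\subseteq J_v$, let $\lambda(v,I)$ be the number of sinks below those edges $(M,\xi)$ of $v$ that have $I\subseteq M$. This weight is positive exactly when $I$ is independent. Put $C_I=\bigvee_{r\in I}C_r|_{U_j}$. For a sink, put $\lambda(v,\emptyset)=1$ and let $C_\emptyset$ be empty.

We describe a procedure $\mathrm{Derive}(v,I,P)$ that derives a subclause of $P\vee C_I$. It assumes that:

- $I\subseteq J_v$ is independent;
- $P$ is a non-tautological clause over the blocks up to $X_j$, where $j$ is the level of $v$;
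- a subclause of $P\vee\bar b_r$ is available for every $r\notin J_v$.

Calling it at the root with empty $I$ and $P$ refutes $\neg\Phi$.

At a sink, resolve $b_1\vee\dots\vee b_k$ with the available clauses. If one of them lacks its literal $\bar b_r$, return that clause instead.

At any other node, let
$$H=\{r\in J_v:\ \lambda(v,I\cup\{r\})>\lambda(v,I)/2\}.$$
Then $I\subseteq H$. Any two elements of $H$ lie in a common MIS, so $H$ is independent. Choose an edge $(M,\xi)$ from $v$ to some $v'$ with $H\subseteq M$, and put $P'=P\vee C_I\vee\neg\xi$. This clause is not tautological. We obtain a subclause of $P'\vee\bar b_r$ for each $r\notin J_{v'}$ as follows.

1. If $r\notin J_v$, it is already available.
2. If $r\in M\setminus J_{v'}$, take the axiom $\bar b_r\vee\bar\ell$ with $\ell\in C_r\cap\xi$.
3. If $r\in J_v\setminus M$ has a neighbour in $I$, take an axiom $\bar b_r\vee\bar\ell$ with $\bar\ell\in C_I$.
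4. If $r\in J_v\setminus M$ has no neighbour in $I$, call $\mathrm{Derive}(v,I\cup\{r\},P)$. Remove the literals of $C_r|_{U_j}$ from the result by resolving with the axioms $\bar b_r\vee\bar\ell$.

Now call $\mathrm{Derive}(v',\emptyset,P')$. The result has no existential literal right of $X_{j+1}$, so we reduce its $X_{j+1}$-literals and return it.

It remains to count steps. A call in case 4 at least halves the weight, since $r\notin H$. The final call does not increase the weight, since $I\subseteq M$.

Group the calls into *chains* by following final calls down to a sink. Along a chain the sets $J_v\setminus M$ are pairwise disjoint, because $J_{v'}\subseteq M$. Hence a chain starts at most $k$ further chains through case 4, and it performs $O(kn)$ steps itself. Chains are nested to depth at most $\log L$, so there are at most $2k^{\log L}$ of them. ∎

The bound does not depend on the number of alternations. We now show that it is tight with a single universal block.

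**Theorem 10.** *Every $\text{Q-Res}^{\rm NP}$ refutation of $\neg\,\mathtt{Line}_N^{d,q}$ has at least $(2N/3)^{dq}$ lines.*

*Proof.* We first extract a decision list, following [1, 5]. Let $E_1,\dots,E_z$ be the lines without $B$-variables, in order. Let the cube $D_i$ be the negation of the part of $E_i$ over the $u$-variables. Let $\mu_i\in\{0,1\}^{dq}$ be an assignment of the $y$-variables that falsifies the rest of $E_i$.

*Claim. If $\gamma$ assigns all $u$-variables and $i$ is least with $D_i\subseteq\gamma$, then $\gamma\cup\mu_i$ satisfies the matrix of $\mathtt{Line}_N^{d,q}$.*

Such an $i$ exists because the empty clause is a line. Suppose that $\gamma\cup\mu_i$ falsifies $C_r$. Setting $b_r=1$ and all other $B$-variables to 0 then satisfies all axioms of the negation. By induction, this assignment satisfies all lines up to and including $E_i$. Only reductions need checking. The premise of such a reduction has no $B$-variable, so it is some $E_{i'}$ with $i'<i$. Thus $\gamma$ satisfies one of its $u$-literals, and this literal survives the reduction. But $\gamma\cup\mu_i$ falsifies $E_i$. This contradiction proves the claim.

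Independently in each copy, choose a matrix, a row and a column uniformly at random. For $c\in\{0,1\}^{dq}$ define $\gamma_c$ as follows. In copy $a$, overwrite the chosen row with ones if $c_a=1$, and overwrite the chosen column with zeros if $c_a=0$. The only correct answer to $\gamma_c$ is $c$.

Let $i$ be least such that $D_i\subseteq\gamma_c$ for some $c$. By the claim, every such $c$ equals $\mu_i$. Flipping any bit $c_a$ must therefore falsify $D_i$. Hence every outcome lies in one of the events
$$\mathcal E_i:\quad D_i\subseteq\gamma_{\mu_i},\text{ and in every copy }D_i\text{ has a variable in the chosen row or column.}$$

Fix $i$. The probability of $\mathcal E_i$ is a product over the copies. Consider a copy in which $\mu_i$ sets $y=1$; the other case is symmetric. Suppose that $D_i$ has $f$ variables in this copy, spread over $h$ rows. The entries outside the chosen row are uniform and independent of the choice of row and column.

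- If $D_i$ meets the chosen row, at least $h-1$ random entries must take prescribed values. This contributes at most $(h/N)2^{1-h}\le1/N$.
- If $D_i$ misses the row but meets the column, $f$ random entries must take prescribed values. This contributes at most $(f/N)2^{-f}\le1/(2N)$.

So $\Pr[\mathcal E_i]\le(3/(2N))^{dq}$, and the union bound gives $z\ge(2N/3)^{dq}$. ∎

**Corollary 11.**
1. *There are true $\Pi_2^b$ formulas with tree-like verifications $\kappa$ of size $k^{1-o(1)}$ whose negations require $\text{Q-Res}^{\rm NP}$ size $k^{(1-o(1))\log|\kappa|}$. This is superpolynomial in $|\Phi|+|\kappa|$.*
2. *There are true formulas of size $O(q)$, with $q$ universal blocks and dag-like verifications of size $4q$, whose negations require $\text{Q-Res}^{\rm NP}$ size $2^q$.*

*Proof.* Apply Lemma 7 and Theorem 10. For (1), take $q=1$ and $N=2^d$. Then $k=2Nd$, $|\kappa|=2N$ and $|\Phi|=O(dN^2)$. For (2), take $d=1$ and $N=3$. ∎

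**Remark.** In [12], $b_r$ is quantified directly after the last variable of $C_r$. Our results also hold for that encoding. Moving the $b_r$ to the left preserves the refutations in Theorems 8 and 9. For the lower bounds, add a last existential variable $y^*$ to every clause, and add the unit clause $(\bar y^*)$. The two encodings then coincide. As every satisfying assignment has $y^*=0$, the proofs of Lemma 7 and Theorem 10 carry over.

## 5 CAQE vs QCDCL

Our lower bounds count only initial cubes, so they persist if all other steps are free. In QCDCL, each initial cube needs a trail of its own.

**Lemma 12** (cf. [12]). *For every cube proof and every assignment $\gamma$ of all universal variables, some initial cube has its universal part contained in $\gamma$.*

*Proof.* The empty cube has this property. If the conclusion of a step has it, then so does a premise. Indeed, reduction leaves the universal part unchanged, and $\gamma$ contains one of the two pivot literals of a consensus step. ∎

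**Proposition 13.** *QCDCL and $\mathsf{CAQE}^{\rm Core}$ are incomparable on true $\Pi_2^b$ formulas. In particular, $\mathtt{Line}_N$ has CAQE width 2 and a tree-like verification of size 4, but needs $2^N$ initial cubes.*

*Proof.* An initial cube for $\mathtt{Line}_N$ omits $y$ or $\bar y$. It therefore has a literal in every row or in every column. Its universal part is contained in at most a $2^{-N}$ fraction of all assignments. Now apply Lemmas 7 and 12.

Conversely, $\forall u_1\dots u_N\exists y\cdot\bigwedge_i(u_i\vee y)\wedge(\bar u_i\vee y)$ has CAQE width $2^N$. QCDCL verifies it with one trail, because the initial cube $[y]$ reduces to the empty cube. ∎

The first separation uses long clauses. Say that $\Phi$ has *block width* at most $w$ if every $C_r|_{U_j}$ has at most $w$ literals. We now determine how the cost of a simulation depends on $w$.

The next lemma combines two classical ideas: bounding decision tree depth by certificate size [6], and the connection between MISs and induced matchings (cf. [2]).

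**Lemma 14.** *Let $\Phi$ have block width at most $w$, and let $G_j[J]$ have at most $g$ MISs. There is a decision tree over $U_j$ of depth at most $4w^2\log g$ such that, at each leaf, the clauses from $J$ not yet satisfied form an independent set.*

*Proof.* An induced matching with $t$ edges gives $2^t$ distinct MISs: choose one endpoint of each edge and extend. Hence $t\le\log g$.

The tree works in rounds. Let $G$ be the subgraph induced by the clauses not yet satisfied. If $G$ has an edge, choose an inclusion-maximal induced matching in $G$ and query all unassigned $U_j$-variables of its endpoints. This takes at most $2w\log g$ queries.

By maximality, every edge of $G$ has an endpoint adjacent to a matched vertex. These two clauses clash on a variable. This variable was unassigned, since neither clause was satisfied, so it is queried in this round. Thus the two clauses of each edge together lose at least one unassigned $U_j$-literal per round. They start with at most $2w$ such literals and keep at least two while the edge survives. After $2w$ rounds no edge remains. ∎

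**Theorem 15.** *Every true $\Phi$ of block width at most $w$ has a QCDCL verification of size at most $2n\cdot\mathrm{cw}^+(\Phi)^{4w^2(m+1)}$. Hence QCDCL simulates $\mathsf{CAQE}^{\rm Core}$ on true formulas for fixed $w$ and $m$, without preprocessing and with all steps counted.*

*Proof.* Take the skeleton from Lemma 3(2) and define a strategy $s$. At a node $v$ on level $j$, run the tree of Lemma 14 for $J_v$. Choose an edge $(M,\xi)$ such that $M$ contains the clauses from $J_v$ not satisfied by the answers. Play $\xi$ and follow the edge. A clause leaves $J_v$ only when an answer or a move satisfies it, so $s$ is winning.

The queries form one binary tree of depth at most $4w^2(m+1)\log\mathrm{cw}^+(\Phi)$. For a node $\nu$ of this tree, let $D_\nu$ be the cube of all answers and moves made before its query. For a leaf, let $D_\nu$ contain all answers and moves. Then:

- At a leaf, $D_\nu$ is an initial cube.
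- If $\nu$ queries $u$, all existential literals of $D_\nu$ are left of $u$. The cubes of its children reduce to $D_\nu\wedge u$ and $D_\nu\wedge\bar u$.
- The cube of the root reduces to the empty cube.

We visit the nodes in post-order. For each node $\nu$ we learn $\mathrm{red}(D_\nu)$ from one trail and then restart. This gives the stated size. We must check that forced propagations do not interfere.

Fix a complete play $\sigma$ of $s$ that contains $D_\nu$. Build a trail $\mathcal T$ by propagating whenever possible and otherwise deciding according to $\sigma$. Within a block, decide the variables of $D_\nu$ first. If $\nu$ is an inner node, pause as soon as $D_\nu\subseteq\mathcal T$. We show that, up to the pause, no conflict occurs and the following invariants hold:

(i) $\mathcal T\subseteq\sigma$.

(ii) Every play of $s$ that contains the universal literals of $\mathcal T$ contains $\mathcal T$.

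(iii) If $\nu$ queries $u$, then $u$ is unassigned.

*Decisions.* These preserve (i). Adding a universal literal always preserves (ii). An existential decision also preserves (ii), because all universal variables to its left are assigned. We could only decide $u$ after all variables of $D_\nu$ are assigned, so (iii) is preserved.

*Clauses.* Suppose that a clause is not satisfied and has only universal unassigned literals. The universal player can falsify them in a play containing $\mathcal T$, by (ii). This contradicts the fact that $s$ wins, so no clause causes a conflict.

Now suppose that a clause propagates $\ell$. Its other unassigned literals are universal and right of $\ell$. Take any play containing $\mathcal T$, and change the universal moves so as to falsify these literals. The new play contains $\mathcal T$ by (ii), so it contains $\ell$. The change happened right of $\ell$, so the original play contains $\ell$ too. This preserves (ii) and, applied to $\sigma$, also (i).

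*Cubes.* Each learned cube belongs to a node $\nu'$ that is either incomparable with $\nu$ or a proper descendant of it.

In the first case, the cube contains $\bar\ell$ for some universal literal $\ell\in D_\nu$. By (i) it causes no conflict, and it can only propagate $\ell$. This preserves all three invariants.

In the second case, the cube contains $D_\nu$ and a literal over $u$. By (iii) it causes no conflict. Before the pause it also has an unassigned literal of $D_\nu$. That literal is universal or left of $u$, so it cannot be reduced, and the cube is not unit.

This establishes the invariants. If $\nu$ is a leaf, the trail becomes $\sigma$ and we learn $\mathrm{red}(D_\nu)$. Otherwise, at the pause we let $D_\nu\wedge u$ propagate $\bar u$. The cube $D_\nu\wedge\bar u$ then causes a conflict, and one consensus step followed by reduction yields $\mathrm{red}(D_\nu)$. ∎

An empty block $U_0$ needs no queries, so $m+1$ may be replaced by the number $q$ of non-empty universal blocks.

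The argument of Proposition 13, applied to $\mathtt{Line}_w^{d,q}$, only shows that an exponent of $wq$ is needed. To reach $\Omega(w^2q)$ we use the following result. A DNF is *unambiguous* if any two of its terms contain complementary literals.

**Theorem 16** (Pabbaraju [14, Theorem 1]). *For every $N\ge2$ there are an unambiguous DNF $F$ of width $O(N)$ and an input $x^*$ with $F(x^*)=0$ such that every part of $x^*$ that falsifies all terms assigns $\Omega(N^2)$ variables.*

The earlier construction of Balodis et al. [3] would give the next theorem up to polylogarithmic factors in $w$. Our gadget adapts their passage from unambiguous DNFs to intersecting hypergraphs and combines it with XOR substitution.

**Theorem 17.** *There is an $\varepsilon>0$ such that for every sufficiently large $w$ there is a gadget $\Gamma$ of block width at most $w$ with the following property. For all $d,q\ge1$, every cube proof of $\Gamma^{d,q}$, and hence every QCDCL verification, has at least $\mathrm{cw}^+(\Gamma^{d,q})^{\varepsilon w^2q}$ initial cubes.*

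*Proof.* Take $F$ and $x^*$ from Theorem 16, with width at most $(w-1)/2$. Choose them so that $W\ge\varepsilon w^2$ variables of $x^*$ are needed to falsify all terms.

Substitute $x_i'\oplus x_i''$ for each variable $x_i$. A *lift* of a term $T$ is a cube that assigns the pair $(x_i',x_i'')$ for each variable $x_i$ of $T$, with the parity that $T$ requires. Any two distinct lifts clash, whether they come from the same term or from different terms.

The gadget has a universal variable $p_\ell$ for each literal $\ell$ over the $x_i',x_i''$, so $p_\ell$ and $p_{\bar\ell}$ are different variables. It also has a universal *tag* $t_R$ for each lift $R$. For each $R$ it has the clauses
$$A_R=y\vee\bar t_R\vee\bigvee_{\ell\in R}\bar p_\ell\qquad\text{and}\qquad A'_R=\bar y\vee t_R\vee\bigvee_{\ell\in R}p_{\bar\ell}.$$
The clauses $A_R$ and $A'_R$ share $t_R$. For $R\neq R'$, choose $\ell\in R$ with $\bar\ell\in R'$. Then $A_R$ and $A'_{R'}$ share $p_\ell$. So this is a gadget of block width at most $w$.

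Define a random universal assignment $\gamma$. For each $i$, choose $(x_i',x_i'')$ uniformly among the two pairs of parity $x_i^*$, and call the result $\hat x$. Give $p_\ell$ the value of $\ell$ under $\hat x$. Choose all tags uniformly and independently.

*Claim. If a consistent cube $D$ satisfies all clauses of $\Gamma$, then its universal part is contained in $\gamma$ with probability at most $2^{-W}$.*

Let $S$ be the set of indices $i$ such that $D$ mentions some $p_\ell$ with $\ell$ over $x_i'$ or $x_i''$. Let $Z$ be the set of tags mentioned in $D$. Selecting one literal of $D$ for each element of $S$ and of $Z$ gives independent uniform bits. The probability is therefore at most $2^{-|S|-|Z|}$.

Suppose that the probability is positive, and fix an outcome that contains the universal part of $D$. Let $T$ be a term not falsified by the restriction of $x^*$ to $S$. Then $T$ has a lift $R$ whose literals with index in $S$ are all true under $\hat x$. For $\ell\in R$, the cube $D$ contains neither $\bar p_\ell$ nor $p_{\bar\ell}$: either would put the index of $\ell$ in $S$ and make $\ell$ false under $\hat x$. Since $D$ satisfies both $A_R$ and $A'_R$ but omits $y$ or $\bar y$, it must mention $t_R$.

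Different terms have different lifts, so there are at most $|Z|$ such terms $T$. Each can be falsified by one more variable of $x^*$. Hence $|S|+|Z|\ge W$, which proves the claim.

Now sample independently in all $dq$ copies. Each initial cube has its universal part contained in the outcome with probability at most $2^{-Wdq}$. By Lemma 12 there are at least $2^{Wdq}$ initial cubes. By Lemma 7 this number equals $\mathrm{cw}^+(\Gamma^{d,q})^{Wq}$. ∎

For fixed $w$, the formula $\Gamma^{d,q}$ has size $O(dq)$. Letting $d$ grow shows that the exponent in Theorem 15 is optimal up to a constant factor, even if $2n$ is replaced by any polynomial in $|\Phi|$.

## 6 Conclusion

The core procedure of CAQE has a different place in the simulation order on true formulas than on false ones. It can be exponentially stronger than cube learning, and its tree-like verifications can be quasi-polynomially stronger than Q-resolution on the negation. These advantages do not come from free SAT calls, by Theorem 5. They come from the auxiliary variables, which can record that a clause is satisfied without naming a satisfying literal.

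Our upper bounds concern the existence of short proofs, and they use that the core procedure visits every maximal independent set. This fails once refinements are shortened by failed assumptions, as in practical CAQE and in clause selection [10]. It remains open whether Theorem 8 extends to that setting. It is also open whether the refutations of Theorem 8 can be matched by QCDCL running on $\neg\Phi$.
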